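# THE BEST UNIFORM ERROR OVER HÖLDER CLASSES OF A DENSITY ESTIMATOR THAT MATCHES CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: Primary 62G07, secondary 62G20

Key Words and Phrases: Nonparametric density estimation, cross-validation, uniform norm, exact constant, adaptation, false discovery rate.

## ABSTRACT

The cross-validated kernel estimator of a univariate density asymptotically matches the best bandwidth in integrated square error, but its uniform error can have the wrong order. It is shown that the estimator can be corrected, without knowledge of smoothness, so that it keeps the first property at every Hölder density and also has the minimax uniform rate. The best constant compatible with the first property is determined. For a kernel of order $k$ and a Hölder exponent $\beta\le k$ which is not an even integer below $k$, it is the Korostelev–Nussbaum minimax constant times

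$$\max\Big\{2,\ \big(1+2\sqrt{\alpha(1-\alpha)}\big)^{\beta}\Big\}^{1/(2\beta+1)},\qquad \alpha=\max\Big\{\frac12,\frac{2\beta+1}{2k+1}\Big\}.$$

When an arbitrary estimator is to be corrected, the best factor is 2. Errors are measured in probability. The lower bounds assume that the class has a member with a plateau at its height bound.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a sample from a density $f$ on the line, and put $K_h=h^{-1}K(\cdot/h)$. The kernel estimator and its errors are

$$\hat f_n(x,h)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \mathrm{ISE}_n(h)=\|\hat f_n(\cdot,h)-f\|_2^2,\qquad \mathrm{MISE}_n(h)=E\,\mathrm{ISE}_n(h).$$

Cross-validation is attractive because it does as well as the best bandwidth at each individual density. Marron (1985) established this for a likelihood criterion and a weighted error, and Stone (1984) for least squares.

An integrated error does not control the estimator at every point, and so Marron (1983) studied uniform consistency. The optimal uniform rate cannot be expected of the cross-validated estimator itself. For the Laplace density and a nonnegative kernel, the best bandwidth has order $n^{-1/4}$ (van Eeden 1985). The error at the peak then has order $n^{-1/4}$, although $(\log n/n)^{1/3}$ is attainable. This paper asks how small the uniform error can be for an estimator that gives up nothing to cross-validation.

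Without that requirement, the exact minimax uniform error is due to Korostelev (1993) and Donoho (1994), and for densities to Korostelev and Nussbaum (1999). Adaptation in the uniform norm is treated at the level of rates by Lepski (1991, 2013) and Giné and Nickl (2009), and at the level of constants by Lepski (1992), Tsybakov (1998) and Bertin (2005). These results do not give integrated optimality at each density. The closest trade-off result appears to be that of Cai, Low and Zhao (2007), which compares minimax integrated and pointwise risks. Matching cross-validation is more demanding than a minimax requirement over the Hölder class. If $f$ is rough in only a few places, cross-validation beats the minimax integrated rate of that class by a power of $n$, and this gain has to be preserved.

The correction proposed here has three parts.

1. A multiple test finds the points at which the kernel estimator needs to be changed.
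2. At those points the estimator is moved into an interval determined by a tentative smoothness class.
3. A small validation sample rejects the classes for which this move increases the integrated error.

The last step stands in for an adaptive confidence band, which does not exist (Low 1997). The first two steps produce the two terms of the maximum in the abstract, and both terms are shown to be unavoidable.

Several ideas are borrowed. The test follows Benjamini and Hochberg (1995), whose rule was used for estimation by Abramovich, Benjamini, Donoho and Johnstone (2006). The quantity $\sqrt\alpha+\sqrt{1-\alpha}$ is the boundary for finding every signal in a sparse sequence with few false discoveries (Gao and Stoev 2021). Moving an estimator into an interval is the limited translation of Efron and Morris (1971). The pairwise comparison of bandwidths is Lepski's, and the auxiliary kernels come from Donoho's use of optimal recovery.

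## 2. ASSUMPTIONS AND THEOREMS

The kernel is assumed to satisfy:

(K.1) $K$ is symmetric, Lipschitz and supported in $[-1,1]$, with $\int K=1$.

(K.2) For an even integer $k\ge2$, the moments of $K$ of orders $1,\dots,k-1$ vanish and that of order $k$ does not.

(K.3) $\int K^2<2K(0)$.

For $\beta>0$ and $j=\lceil\beta\rceil-1$, let

$$[u]_\beta=\sup_{x\ne y}\frac{|u^{(j)}(x)-u^{(j)}(y)|}{|x-y|^{\beta-j}} .$$

Let $\mathcal F=\mathcal F(\beta,L,B)$ be the set of densities on $\mathbb R$ with $[f]_\beta\le L$ and $f\le B$. Throughout, $0<\beta\le k$. The upper bounds use the first of the following conditions, and the lower bounds use the second.

(f.1) $\beta$ is not an even integer smaller than $k$.

(f.2) Some compactly supported $f_0\in\mathcal F$ with $[f_0]_\beta<L$ equals $B$ on an interval.

Given $\beta$ and $B$, condition (f.2) holds for all large $L$. Define

$$a=\frac1{2\beta+1},\qquad A_\beta=\sup\{u(0):[u]_\beta\le1,\ \|u\|_2\le1\},\qquad \omega_\beta=\Big(\frac{2aB\log n}{n}\Big)^{1/2},$$

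$$r_n=r_n(\beta,L,B)=A_\beta L^a\omega_\beta^{1-a}.\tag{2.1}$$

This is the expression that Korostelev and Nussbaum (1999) found for the minimax uniform error on an interval. It serves here as the unit. Finally, let

$$\alpha=\max\Big\{\frac12,\frac{2\beta+1}{2k+1}\Big\},\qquad s_\beta=\sqrt\alpha+\sqrt{1-\alpha},\qquad \kappa=\max\{2^a,\ s_\beta^{1-a}\}.\tag{2.2}$$

Write $n'=n-\lceil n/\log n\rceil$ and $\mathrm{MISE}_n^*=\inf_{h>0}\mathrm{MISE}_n(h)$. Estimators may be randomized, and all norms are taken over the whole line.

**Theorem 1.** Assume (K.1) and (K.2). Let $\hat h>0$ be any bandwidth computed from $X_1,\dots,X_{n'}$, and let $g=\hat f_{n'}(\cdot,\hat h)$. There is an estimator $\tilde f$, not depending on $(\beta,L,B)$, with the following property. For every class satisfying (f.1) and every $\epsilon>0$, with probability tending to one uniformly over $f\in\mathcal F$,

$$\|\tilde f-f\|_\infty\le(1+\epsilon)\kappa r_n,\tag{2.3}$$

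$$\|\tilde f-f\|_2\le(1+\epsilon)\|g-f\|_2+\epsilon\big\{(n\hat h)^{-1/2}+n^{-k/(2k+1)}\big\}.\tag{2.4}$$

**Theorem 2.** Assume (K.1), (K.2) and (f.2). Let $f_n^*$ be any estimators, possibly depending on $(\beta,L,B)$, such that $\|f_n^*-f\|_2^2=O_p(\mathrm{MISE}_n^*)$ at each fixed $f\in\mathcal F$. Then for every $\epsilon>0$ there is a fixed $f\in\mathcal F$ with

$$\limsup_n P\big[\|f_n^*-f\|_\infty>(1-\epsilon)\kappa r_n\big]=1 .$$

Now let $\hat h$ minimize the least squares cross-validation criterion of Stone (1984) over $h>0$. Stone's theorem and its proof show that, under (K.1)–(K.3) and for every bounded $f$, each of $\mathrm{ISE}_n(\hat h)$, $\mathrm{MISE}_n(\hat h)$ and $\inf_h\mathrm{ISE}_n(h)$ is asymptotic to $\mathrm{MISE}_n^*$.

The usual variance and bias decomposition then gives $(n\hat h)^{-1}=O_p(\mathrm{MISE}_n^*)$. It also gives $n^{-2k/(2k+1)}=O(\mathrm{MISE}_n^*)$ and $\mathrm{MISE}_{n'}^*\le(n/n')\mathrm{MISE}_n^*$. Using these facts for the first $n'$ observations in Theorem 1, and then applying Theorem 2, yields the main result.

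**Theorem 3.** Assume (K.1)–(K.3), and let $\tilde f$ be the correction of the cross-validated estimator. For every density satisfying a Hölder condition of any positive order,

$$\|\tilde f-f\|_2^2\le(1+o_p(1))\inf_{h>0}\mathrm{ISE}_n(h).\tag{2.5}$$

Moreover, (2.3) holds on every class satisfying (f.1). If the class also satisfies (f.2), no estimator with property (2.5) satisfies (2.3) with a constant smaller than $\kappa$.

For $k=2$, the theorem covers all $0<\beta\le2$. At $\beta=1,\frac32,2$, the factor $\kappa$ is about $1.260,\ 1.247,\ 1.149$, and the middle value comes from the second term in (2.2). If $k\ge2\beta+\frac12$, then $\kappa=2^{\max(1,\beta)/(2\beta+1)}$.

The same question can be asked of estimators of any kind.

**Theorem 4.** (i) Let $g$ be any square integrable estimator computed from $X_1,\dots,X_{n'}$. There is an estimator $\tilde f$, not depending on $(\beta,L,B)$, such that for every class satisfying (f.1) and every $\epsilon>0$, with probability tending to one uniformly over $\mathcal F$,

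$$\|\tilde f-f\|_\infty\le(2+\epsilon)r_n,\qquad \|\tilde f-f\|_2\le\|g-f\|_2+2n^{-1/2}\log^2n .$$

(ii) Assume (f.2) and let $\epsilon>0$. There are an estimator $g$ as in (i) and a constant $c>0$ with the following property. If $\|f_n^*-f\|_2\le n^c(\|g-f\|_2+n^{-1/2})$ with probability tending to one uniformly over $\mathcal F$, then

$$\sup_{f\in\mathcal F}P\big[\|f_n^*-f\|_\infty>(2-\epsilon)r_n\big]\to1 .$$

At even integers $\beta<k$, only the lower bounds are proved. No claim is made about expected uniform loss.

## 3. PROOF OF THEOREM 1

Fix $\delta<1/100$ with $1/\delta$ an integer. Obtain a compact set $\Sigma$ from $[0,k]$ by removing $(j-\delta,j+\delta)$ for even $0\le j<k$, and $(j,j+\delta)$ for odd $j$. It is enough to construct an estimator satisfying (2.3) and (2.4) with $\epsilon=O(\delta)$, uniformly over $\beta\in\Sigma$ and $L,B\in[\delta,1/\delta]$. Letting $\delta$ decrease sufficiently slowly with $n$ then proves the theorem.

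The constants in $O(\delta)$ are absolute, while $c,C>0$ may depend on $\delta$ and $K$. All limits are uniform over the parameters and densities just described. "With high probability" means with probability tending to one. Lebesgue measure is written $|\cdot|$.

It may be assumed that $B$ is known. Indeed, these densities are uniformly equicontinuous, so the supremum of $\hat f_{n'}(\cdot,1/\log n)$ estimates $\|f\|_\infty$ with uniform consistency. Inflating and rounding it gives $\hat B$ in a fixed finite set, with $\|f\|_\infty\le\hat B\le(1+O(\delta))B$ with high probability. The argument below applies to each value in that set which bounds $f$.

The construction needs a supply of kernels.

**Lemma 1.1.** $A_\beta$ is continuous on $\Sigma$. There is a finite set $\mathcal K$ of even functions $G\in C_c^\infty$, with integral one and vanishing moments of orders $1,\dots,k-1$, and there are continuous functions $e_G>0$ on $\Sigma$, such that

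$$\Big|u(0)-\int Gu\Big|\le e_G(\beta)[u]_\beta .$$

For each $\beta\in\Sigma$, some $G=G^\beta\in\mathcal K$ satisfies $e_G(\beta)+\|G\|_2\le(1+\delta)A_\beta$.

Let $N$ be an independent Poisson variable with mean $\lambda=2n'-n$. For a function $\psi$ with bandwidth $h$, put

$$\hat f_\psi(x)=\lambda^{-1}\sum_{i\le N}\psi(x-X_i),\qquad Z_\psi=\hat f_\psi-\psi*f,\qquad \sigma(\psi)=\|\psi\|_2\Big(\frac{2B\log(1/h)}{\lambda}\Big)^{1/2}.$$

The bandwidth of a difference of two kernels is the smaller of their bandwidths. Since $P[N>n']\to0$, these statistics may be treated as functions of a Poisson process independent of the last $n-n'$ observations.

Let $\Theta$ consist of the pairs $\theta=(\beta,L)$ with $\beta$ in a $\log^{-2}n$ net of $\Sigma$ and $L$ a power of $1+\delta$ in $[\delta,4/\delta]$. It has $O(\log^2n)$ elements. Put

$$h_\theta=(\omega_\beta/L)^{2a},\qquad r_\theta=r_n(\beta,L,B)=A_\beta Lh_\theta^\beta=A_\beta\omega_\beta h_\theta^{-1/2}.\tag{3.1}$$

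Write $\theta\succeq\theta'$ if $r_\theta\ge r_{\theta'}$. This implies $h_\theta\le Ch_{\theta'}$.

For $\frac12\le s\le2$, let $h$ be $s^{2a}h_\theta$ rounded down to a power of $(1+\delta)^{1/k}$. Define $G_{\theta,s}=(G^\beta)_h$ and $b_{\theta,s}=(1+\delta)Le_{G^\beta}(\beta)h^\beta$. Then $\sigma(G_{\theta,s})\asymp r_\theta$, and Lemma 1.1 gives

$$b_{\theta,s}+s\,\sigma(G_{\theta,s})\le(1+O(\delta))s^{1-a}r_\theta .\tag{3.2}$$

*The intervals.* Write $G_\theta,b_\theta,\sigma_\theta,\hat f_\theta$ for the quantities with $s=\frac12$. By (3.2),

$$R_\theta:=2b_\theta+(1+2\delta)\sigma_\theta\le(1+O(\delta))2^ar_\theta.\tag{3.3}$$

Call $\theta$ *accepted* if, for all $\theta'\succeq\theta$,

$$\|\hat f_{\theta'}-\hat f_\theta\|_\infty\le b_{\theta'}+b_\theta+(1+\delta)\sigma(G_{\theta'}-G_\theta).$$

Define

$$C_\theta(x)=\{v:\ |v-\hat f_{\theta'}(x)|\le b_{\theta'}+(1+\delta)\sigma_{\theta'}\text{ for all }\theta'\succeq\theta\},$$

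$$V_\theta(x)=\{v\in C_\theta(x):\ |v-v'|\le R_\theta+R_{\theta'}\text{ for all accepted }\theta'\preceq\theta,\ v'\in C_{\theta'}(x)\},$$

$$J_\theta(x)=\bigcap_{\text{accepted }\theta'\succeq\theta}\ \ \bigcap_{v\in V_{\theta'}(x)}[v-R_{\theta'},v+R_{\theta'}].$$

By the definition of $V$, the intervals in the last display meet pairwise. Hence $J_\theta(x)$ is a nonempty closed interval, possibly all of $\mathbb R$.

*The test.* Let $\gamma=\delta^2/(20k^2)$. Fix an even $\phi\in C_c^\infty$ with integral one and vanishing moments of orders $1,\dots,k+1$. Given $\theta$, let $G=G_{\theta,s_\beta}$, with bandwidth $h$. Put $\sigma=\sigma(G)$, $h^\circ=hn^\gamma$ and $G^\circ=\phi_{h^\circ}$. Call $\theta$ *flat* if

$$\|G*g-g\|_\infty\le\delta\sigma\quad\text{and}\quad\|G^\circ*g-g\|_\infty\le\delta\sigma .\tag{3.4}$$

If $\theta$ is not flat, set $S_\theta=\mathbb R$ and $T_\theta=0$. Otherwise put

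$$W=(\hat f_G-\hat f_{G^\circ})/\sigma,\qquad \Lambda(t)=|\{|W|>t\}|,\qquad \Lambda_0=n^{-2k/(2k+1)}/\sigma^2 .$$

Let $\hat t$ be the least multiple $t\ge5\delta$ of $\delta$ for which

$$\Lambda(t)+\Lambda_0\ge h^{(t-5\delta)^2}.\tag{3.5}$$

Since

$$\Lambda_0=h^{1-(2\beta+1)/(2k+1)+o(1)},\tag{3.6}$$

one has $\hat t\le1+5\delta$ for large $n$. Let $S'_\theta=\{|W|>\hat t+4\delta\}$. Let $S''_\theta$ be the union of the blocks $[jh^\circ,(j+1)h^\circ)$ that contain a point with $|g-\hat f_{G^\circ}|>3\delta\sigma$. Set

$$S_\theta=S'_\theta\cup S''_\theta,\qquad T_\theta=\sigma^2\{\Lambda(\hat t)+|S''_\theta|\}.$$

*The validation step.* For accepted $\theta$, let $g_\theta(x)$ be the point of $J_\theta(x)$ nearest to $g(x)$ if $x\in\bigcup_{\theta'\succeq\theta}S_{\theta'}$. Elsewhere let $g_\theta(x)=g(x)$. Put

$$T_0=(n\hat h)^{-1}+n^{-2k/(2k+1)},\qquad T=T_0+\max_\theta T_\theta,\qquad \zeta=n^{-1/2}\log^2n .$$

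Say that $\theta$ *passes* if it is accepted, $g_\theta\in L^2$, and

$$\|g_\theta\|_2^2-\|g\|_2^2-\frac2{n-n'}\sum_{i>n'}(g_\theta-g)(X_i)\le\zeta\|g_\theta-g\|_2+\frac T{\log n}.\tag{3.7}$$

Take $\tilde f=g_{\hat\theta}$, where $\hat\theta$ has the least $r_\theta$ among the pairs that pass. If none passes, or if $N>n'$, take $\tilde f=g$.

Now let $f\in\mathcal F(\beta_0,L_0,B)$, and let $r$ and $h_0$ be given by (3.1) for $(\beta_0,L_0)$. Choose $\theta_0\in\Theta$ with exponent within $\log^{-2}n$ of $\beta_0$ and with constant in $[(1+\delta)L_0,(1+\delta)^2L_0]$. For large $n$, $r\le r_{\theta_0}\le(1+O(\delta))r$. Define the set of unusually noisy points,

$$U=\{x:\ |Z_{G_\theta}(x)|>\delta\sigma_\theta\text{ for some }\theta\succeq\theta_0\}.$$

**Lemma 1.2.** For large $n$, all $\theta\succeq\theta_0$ and $\frac12\le s\le2$, one has $\|G_{\theta,s}*f-f\|_\infty\le b_{\theta,s}$.

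**Lemma 1.3.** Let $\psi$ be one of the kernels $G_{\theta,s}$ or $G^\circ$, or a nonzero difference $G_\theta-G_{\theta'}$. Let $h$ be its bandwidth, and put

$$Y=Z_\psi/\sigma(\psi),\qquad v=\psi^2*f/(B\|\psi\|_2^2),$$

so that $v\le1$ and $\int v=1/B$. Fix $\eta>0$; constants may depend on it.

(i) Uniformly over $x$, $\eta\le u\le3$ and $q\ge\eta$,

$$P[|Y(x)|>u]\le v(x)h^{u^2/q-o(1)}\quad\text{if }f(x)\le Bq,$$

$$P[\pm Y(x)>u]\ge h^{u^2/q+o(1)}\quad\text{if }f(x)\ge Bq .$$

(ii) Let $D$ be a nonempty deterministic set meeting $N_D$ of the intervals $[jh,(j+1)h)$. Put $\nu(D)=\min\{1,\log N_D/\log(1/h)\}$, and let $0\le z\le1$. With probability $1-O(n^{-c})$,

$$\sup_D|Y|\le z\sqrt{\nu(D)}+\eta\quad\text{if }z\ge\eta\text{ and }f\le Bz^2\text{ on }D,$$

$$\sup_D(\pm Y)\ge z\sqrt{\nu(D)}-\eta\quad\text{if }f\ge Bz^2\text{ on }D .$$

In particular $\|Y\|_\infty\le1+\eta$.

(iii) If the bandwidth of $G_\theta$ lies in $[h,h\log^2n]$, then with probability $1-O(n^{-c})$, for all $x$,

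$$|\psi*f(x)|+\sigma(\psi)\,|Z_{G_\theta}(x)|/\sigma_\theta\le\|\hat f_\psi\|_\infty+\delta\sigma(\psi).$$

**Lemma 1.4.** With high probability, $\theta_0$ is accepted, $f(x)\in V_{\theta_0}(x)$ for all $x$, and $f(x)\in J_{\theta_0}(x)$ for all $x\notin U$.

**Lemma 1.5.** With high probability, $|g-f|\le(1+O(\delta))\kappa r$ outside $S_{\theta_0}$.

**Lemma 1.6.** With high probability,

$$T\le C(T_0+\|g-f\|_2^2)\quad\text{and}\quad r^2\Big|U\cap\bigcup_{\theta\succeq\theta_0}S_\theta\Big|\le n^{-c}T .$$

Theorem 1 follows from these lemmas. Condition on $N$ and the first $n'$ observations. The left side of (3.7) has mean $\|g_\theta-f\|_2^2-\|g-f\|_2^2$ and variance at most $4B\|g_\theta-g\|_2^2/(n-n')$. By Chebyshev's inequality, it is within $\zeta\|g_\theta-g\|_2$ of its mean for all $\theta$, except with probability $O(1/\log n)$.

By Lemma 1.4, moving $g(x)$ into $J_{\theta_0}(x)$ does not increase its error when $x\notin U$, and always leaves an error of at most $R_{\theta_0}$. Lemma 1.6 therefore gives

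$$\|g_{\theta_0}-f\|_2^2\le\|g-f\|_2^2+Cn^{-c}T.$$

So $\theta_0$ passes, and $\hat\theta\preceq\theta_0$. Consequently, at each $x$, either $\tilde f(x)\in J_{\theta_0}(x)$, or else $x\notin S_{\theta_0}$ and $\tilde f(x)=g(x)$. Now (3.3) and Lemma 1.5 give (2.3).

Put $y=\|\tilde f-f\|_2$ and $y_0=\|g-f\|_2$. Since $\hat\theta$ passes, $y^2-y_0^2\le2\zeta(y+y_0)+T/\log n$. Hence

$$y\le y_0+2\zeta+(T/\log n)^{1/2},\tag{3.8}$$

and Lemma 1.6 gives (2.4). It remains to prove the lemmas.

### Proof of Lemma 1.1

Let $e(G,\beta)=\sup\{|u(0)-\int Gu|:[u]_\beta\le1\}$. Clearly $A_\beta\le e(G,\beta)+\|G\|_2$. It is known that $A_\beta$ is attained by an even, compactly supported function $\varphi_\beta$, and that equality holds for $G=\varphi_\beta/\int\varphi_\beta$ (Donoho 1994; Leonov 1997, 1999; see also Gaïffas 2005).

The moments of this $G$ of orders $1,\dots,\lceil\beta\rceil-1$ vanish, because $e(G,\beta)<\infty$. Its odd moments vanish by symmetry. If $\beta=k$, replace $G$ by $G*\phi_t$. This changes $e(G,\beta)$ by $O(t^\beta)$.

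If $\beta<k$, replace $G$ by $G*\phi_t+\phi_w-G*\phi_w$, which has the required moments. By (f.1), the least even integer $p\ge\beta$ exceeds $\beta$. The last two terms change $\int Gu$ by at most

$$C\|(\phi_w*u)^{(p)}\|_\infty\le Cw^{\beta-p}[u]_\beta .$$

In both cases the new kernel tends to $G$ in $L^2$ as $t\to0$ and $w\to\infty$. So $A_\beta$ is the infimum of $e(G,\beta)+\|G\|_2$ over kernels of the required kind.

For such a kernel, $e(G,\cdot)$ is upper semicontinuous on each interval $(j,j+1]$. To see this, take $\beta_i\to\beta$ and $[u_i]_{\beta_i}\le1$, and subtract the Taylor polynomials of degree $j$ at zero. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to some $u$ with $[u]_\beta\le1$.

It follows that $A_\beta$ is upper semicontinuous. It is also lower semicontinuous: mollifying $\varphi_\beta$ shows that its supremum may be restricted to $u\in C_c^\infty$, for which $[u]_\beta$ is continuous on $(j,j+1]$.

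For each $\beta\in\Sigma$, choose a nearly optimal kernel and a continuous majorant $e_G$ of $e(G,\cdot)$ that is nearly exact at $\beta$. The required inequality holds in a neighborhood of $\beta$, and compactness completes the proof.

### Proof of Lemma 1.2

Let $G=G^\beta$, and let $h\asymp h_\theta$ be the bandwidth. The bias is at most $L_0e_G(\beta_0)h^{\beta_0}$. By (3.1), its ratio to $Le_G(\beta)h^\beta$ is

$$\frac{e_G(\beta_0)}{e_G(\beta)}\Big(\frac h{h_\theta}\Big)^{\beta_0-\beta}\Big(\frac{\omega_\beta}{\omega_{\beta_0}}\Big)^{2\beta_0}\Big(\frac{A_\beta\,r}{A_{\beta_0}r_\theta}\Big)^{2\beta_0+1}.$$

Consider any sequence along which $\beta$ and $\beta_0$ converge. If their limits agree, the ratio has upper limit at most one, by continuity and $r\le r_\theta$. If the limits differ, then $r/r_\theta\to0$ and the ratio tends to zero.

### Proof of Lemma 1.3

Put $\ell=\log(1/h)$. All bandwidths lie between $n^{-1+c}$ and $n^{-1/(2k+2)}$, so $\ell\asymp\log n$ and $v=f/B+o(1)$ uniformly. Also $\|\psi\|_2^2\asymp1/h$. For differences this holds because only finitely many shapes have a bounded bandwidth ratio, and otherwise the narrower kernel dominates.

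(i) The jumps of the Poisson sum $Y(x)$ are $O(n^{-c})$. Hence, for bounded $t$,

$$\log E e^{2\ell tY(x)}=t^2\ell\,v(x)(1+o(1)).$$

The Gärtner–Ellis theorem, applied along subsequences, gives the lower bound. Since $e^y-1\le ye^y$, also

$$E[\cosh(2\ell tY(x))-1]\le C\ell\,v(x)\exp\{t^2\ell(f(x)/B+o(1))\}.$$

Markov's inequality with $t=u/q$ gives the upper bound.

(ii) The same computation for $h\psi'$ and $h^2\psi''$ gives

$$\int E[\cosh(2\ell h^iY^{(i)})-1]\,dx\le n^C,\qquad i=1,2 .$$

Take an even $p\in[\log n,\log n+2]$. The inequality $y^p\le p!(2\ell)^{-p}(\cosh(2\ell y)-1)$ yields $E\|h^iY^{(i)}\|_p^p\le C^p$. Every smooth $w$ satisfies $\|w\|_\infty\le h^{-1/p}(\|w\|_p+h\|w'\|_p)$. Therefore $\|Y'\|_\infty\le C/h$ with probability $1-O(1/n)$.

Write $\nu=\nu(D)$. If the upper bound fails on this event, then $|Y|>z\sqrt\nu+\eta/2$ on a set of measure at least $ch$ in the $h$-neighborhood of $D$. The integral of $v$ over that neighborhood is at most $Ch^{1-\nu}$. By (i), the expected measure of the exceedance set is at most $h^{1+\eta^2/4-o(1)}$. Markov's inequality proves the upper bound.

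For the lower bound, if $z\sqrt\nu\le\eta/2$, apply (i) at one point of $D$. Otherwise suppose first that the bandwidths in $\psi$ have ratio at most $\log n$. Then $D$ contains at least $h^{-\nu+o(1)}$ points at which the values of $Y$ are independent. By (i), each value of $\pm Y$ exceeds $z\sqrt\nu-\eta/4$ with probability at least $h^{\nu-\eta^2/16}$. The probability that none does is at most $\exp(-n^c)$.

If the ratio exceeds $\log n$, apply this argument to the narrower kernel. By the upper bound, the wider kernel contributes $o(\sigma(\psi))$ uniformly.

(iii) Put $m=\psi*f/\sigma(\psi)$, $Y_1=Z_{G_\theta}/\sigma_\theta$ and $\eta=\delta/5$. The assertion is that $|m|+|Y_1|\le\|m+Y\|_\infty+\delta$. Since $|Y|,|Y_1|\le2$, this holds wherever $|m|\le\|m\|_\infty-4$. The other points are covered by a bounded number of deterministic sets

$$D=\{z\le\sqrt{f/B}\le z+\eta,\ \ y\le\pm m\le y+\eta\},\qquad y\ge0 .$$

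The values of $\nu(D)$ for the two bandwidths differ by $o(1)$. Thus (ii) gives $\sup_D|Y_1|\le\sup_D(\pm Y)+4\eta$. For $x\in D$ it follows that

$$|m(x)|+|Y_1(x)|\le\sup_D\{\pm(m+Y)\}+5\eta .$$

This proves the lemma. As $\Theta$ has $O(\log^2n)$ elements, its conclusions may be used simultaneously for all the kernels in the construction.

### Proof of Lemma 1.4

Lemmas 1.2 and 1.3(ii) show that $\theta_0$ is accepted and that $f(x)\in C_{\theta_0}(x)$. If $x\notin U$, $\theta\succeq\theta_0$ and $v\in V_\theta(x)$, comparison with $\hat f_\theta(x)$ gives $|v-f(x)|\le R_\theta$. So $f(x)\in J_{\theta_0}(x)$.

It remains to show that $f(x)\in V_{\theta_0}(x)$. Take an accepted $\theta'\preceq\theta_0$ and $v'\in C_{\theta'}(x)$. Write $G,b,\sigma,h$ for the kernel, bias bound, noise level and bandwidth belonging to $\theta_0$, and use primes for $\theta'$. Put $\psi=G-G'$.

If $h'\le h\log n$, let $\rho$ be the larger of $|Z_G(x)|/\sigma$ and $|Z_{G'}(x)|/\sigma'$. Otherwise $\sigma'=o(\sigma)$, and $\rho$ denotes the first of these. In both cases,

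$$\rho\le1+\delta,\qquad |Z_{G'}(x)|\le\rho\sigma'+o(\sigma),\qquad \sigma(\psi)\le\sigma+\sigma'+o(\sigma).$$

Comparison with $\hat f_G(x)$ gives

$$|f(x)-v'|\le2b+(1+\delta+\rho)\sigma.\tag{3.9}$$

Lemma 1.3(iii) and the acceptance of $\theta'$ give $|\psi*f(x)|\le b+b'+(1+2\delta-\rho)\sigma(\psi)$. Hence

$$\begin{aligned}|f(x)-v'|&\le b+|\psi*f(x)|+|Z_{G'}(x)|+b'+(1+\delta)\sigma'\\&\le2b+2b'+(1+2\delta-\rho)\sigma+(2+3\delta)\sigma'+o(\sigma).\end{aligned}\tag{3.10}$$

In the average of (3.9) and (3.10), $\rho$ cancels. For large $n$ this average is at most $R_{\theta_0}+R_{\theta'}$, as required.

### Proof of Lemma 1.5

In this proof and the next, $G,h,\sigma$ are those of the test. Put $m=(G-G^\circ)*f/\sigma$ and $Y=Z_G/\sigma$. By Lemma 1.3(ii), with high probability and for all $\theta$,

$$\|W-m-Y\|_\infty=\|Z_{G^\circ}\|_\infty/\sigma\le\delta.\tag{3.11}$$

Take $\theta=\theta_0$, with exponent $\beta$. It may be supposed flat, since otherwise $S_{\theta_0}=\mathbb R$. Let $\mu=s_\beta+14\delta$ and $D=\{|m|\ge\mu\}$. The main step is to show that $D\subset S'_{\theta_0}$. Suppose $D$ is nonempty, and put

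$$\nu=\nu(D),\qquad \bar\nu=\max\{\nu,(2\beta+1)/(2k+1)\}.$$

By (2.2), $\sqrt{\bar\nu}+\sqrt{1-\bar\nu}\le s_\beta$.

Subtracting a Taylor polynomial from $f$ shows that

$$\|m'\|_\infty\le C\{h^{\beta_0-1}+(h^\circ)^{\beta_0-1}\}/\sigma\le Cn^{k\gamma}/h .$$

So the set $\{|m|\ge\mu-\delta\}$, which has finite measure, has measure at least $ch^{1-\nu}n^{-k\gamma}\ge2h^{1-\nu+\delta^2}$. By Lemma 1.3(i) and Markov's inequality, with high probability $|Y|\le\delta$ on at least half of it. There $|W|\ge\mu-3\delta\ge1+11\delta$.

Together with (3.6), this gives

$$\Lambda(t)+\Lambda_0\ge h^{1-\bar\nu+\delta^2}\qquad\text{for }t\le1+7\delta .$$

Hence (3.5) holds at the first multiple of $\delta$ not less than $\sqrt{1-\bar\nu}+6\delta$, and $\hat t\le\sqrt{1-\bar\nu}+7\delta$. On $D$, Lemma 1.3(ii) and (3.11) give

$$|W|\ge\mu-\sqrt\nu-2\delta\ge\sqrt{1-\bar\nu}+12\delta>\hat t+4\delta .$$

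Thus $D\subset S'_{\theta_0}$. Outside $S_{\theta_0}$, therefore,

$$|f-g|\le|f-G*f|+\sigma|m|+|Z_{G^\circ}|+|\hat f_{G^\circ}-g|\le b_{\theta_0,s_\beta}+(s_\beta+18\delta)\sigma .$$

The lemma follows from (3.2).

### Proof of Lemma 1.6

Let $\theta$ be flat. By (3.11),

$$\{|W|>t\}\subset\{|m|>3\delta\}\cup\{|Y|>t-4\delta\}.$$

By Lemma 1.3(i), the last set has measure at most $\frac12h^{(t-5\delta)^2}$ for every possible value $t$ of $\hat t$, with probability $1-O(n^{-c})$. So (3.5) implies

$$\Lambda(\hat t)\le2|\{|m|>3\delta\}|+\Lambda_0 .$$

Where $|m|>3\delta$, (3.4) gives $|(G-G^\circ)*(f-g)|\ge\delta\sigma$. Young's inequality now yields $\sigma^2\Lambda(\hat t)\le C\|f-g\|_2^2+T_0$.

By (3.4) and (3.11), each block of $S''_\theta$ contains a point at which $|G^\circ*(f-g)|\ge\delta\sigma$. By the Cauchy–Schwarz inequality, the integral of $(f-g)^2$ within distance $Ch^\circ$ of the block is at least $c\sigma^2h^\circ$. Hence $\sigma^2|S''_\theta|\le C\|f-g\|_2^2$. This proves the first assertion.

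For the second, put $c_0=\delta^2/(2k+3)$. Lemma 1.3(i) gives

$$\sup_xP[x\in U]\le n^{-c_0},\qquad E|U|\le n^{-c_0}.\tag{3.12}$$

If $\hat h\le h_0n^{(k+2)\gamma}$ or $\beta_0>k-\gamma$, then $T_0\ge r^2n^{-(k+3)\gamma}$. Since $(k+3)\gamma<c_0$, the assertion then follows from (3.12). Assume from now on that neither condition holds.

First, every $\theta\succeq\theta_0$ is flat. By Bernstein's inequality on a grid of quantiles, with high probability the empirical and true probabilities of every interval $I$ differ by at most $C\{(|I|\log n/n)^{1/2}+\log n/n\}$. Put $u=K_{\hat h}*f$. Integration by parts gives

$$\|g-u\|_\infty\le C(\log n/n\hat h)^{1/2}=o(r).$$

Also $[u]_{\beta_0}\le C$, $[u]_{\beta_0+1}\le C/\hat h$ and $h\le Ch_0$. Therefore

$$\|G^\circ*u-u\|_\infty\le C(h^\circ)^{\beta_0+1}/\hat h\le Crn^{-\gamma},$$

$$\|G*G^\circ*u-G^\circ*u\|_\infty\le Ch^k(h^\circ)^{\beta_0-k}\le Crn^{-\gamma^2}.$$

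Since $\sigma\ge cr$, these three bounds imply (3.4).

It now suffices to show that $r^2|U\cap S_\theta|\le Cn^{-c}T$ for each $\theta\succeq\theta_0$. If $r_\theta\ge n^{\gamma/4}r$, this follows from $\sigma^2|S_\theta|\le T$. So suppose $r_\theta<n^{\gamma/4}r$, in which case $h^\circ\ge cn^{\gamma/2}h_0$.

Consider $S''_\theta$. Cut each block into equal cells, of length of order $h_0$, long enough that the restrictions of $U$ to alternate cells are independent. Let $X$ be the sum of the fractions covered by $U$ over the even cells, or over the odd cells, of a block. Let $z$ be $n^{-c}$ times the number of cells in the block, where $c<\min(c_0,\gamma/2)$. By Chernoff's bound and (3.12),

$$P[X\ge z]\le(eEX/z)^z\le2^{-z}EX .$$

The sum of $EX$ over all blocks is at most $n$, while $z$ exceeds a positive power of $n$. So with overwhelming probability $U$ covers at most a fraction $2n^{-c}$ of every block, and

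$$|U\cap S''_\theta|\le2n^{-c}|S''_\theta|.\tag{3.13}$$

Consider $S'_\theta$. Fix a possible value $t$ of $\hat t$, and put $p(x)=P[|m(x)+Y(x)|>t+\delta]$. Then

$$P\big[x\in U,\ |m(x)+Y(x)|>t+3\delta\big]\le n^{-c}p(x)+v(x)/n.\tag{3.14}$$

Indeed, if $|m(x)|\ge t+2\delta$, then $p(x)\ge\frac12$ and (3.12) applies. Otherwise put $y=t+3\delta-|m(x)|>\delta$. The left side is at most $P[|Y(x)|>y]$, while $p(x)\ge P[\pm Y(x)>y-\delta/2]$ for one choice of sign. If $f(x)/B$ is below a sufficiently small constant, Lemma 1.3(i) bounds the first probability by $v(x)/n$. If not, the same lemma with $q=f(x)/B$ bounds the ratio of the two probabilities by $n^{-c}$.

The variable $\Xi=|\{|m+Y|>t+\delta\}|$ has mean $\int p$, and $\Xi\le\Lambda(t)$ by (3.11). Since $Y$ has dependence range $Ch$, the variance of $\Xi$ is at most $Ch\int p$. By Chebyshev's inequality,

$$\int p\le2\Lambda(t)+h\log^4n,$$

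except with probability $O(\log^{-4}n)$. Integrate (3.14), apply Markov's inequality, and take a union over $t$ and $\theta$. With high probability, and with a smaller $c$,

$$|U\cap S'_\theta|\le n^{-c}\{\Lambda(\hat t)+h\}.\tag{3.15}$$

Finally, $r\le C\sigma$ and $\sigma^2h\le C\log n/n\le T_0$. The lemma follows from (3.13) and (3.15). This completes the proof of Theorem 1.

## 4. PROOF OF THEOREM 2

Fix a small $\delta>0$. After mollifying and dilating the density in (f.2), one may assume that $f_0\in C_c^\infty$, that $[f_0]_\beta<L$, and that $f_0$ equals its maximum $B'=(1-\delta)B$ on an interval. Let $Q$ be a subinterval of this plateau.

Choose $\varphi\in C_c^\infty$ with

$$[\varphi]_\beta\le1,\qquad \|\varphi\|_2\le1,\qquad \varphi(0)\ge(1-\delta)A_\beta,\qquad \int\varphi=0 .$$

It is obtained by mollifying $\varphi_\beta$, subtracting a very wide bump of the same integral, and normalizing.

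For $\Delta\in\{1,2\}$ and $\mu>0$, define $h$ by

$$\Delta Lh^{\beta+1/2}\|\varphi\|_2=\mu(2aB'\log n/n)^{1/2}.$$

Place points $x_1,\dots,x_M$ in the middle half of $Q$, spaced a large fixed multiple of $h$ apart. Then $M\asymp1/h$ and $\log M\sim a\log n$. Put

$$\varphi_j=Lh^\beta\varphi((\cdot-x_j)/h),\qquad p=\sum_j\xi_j\varphi_j .$$

Here the $\xi_j\in\{1-\Delta,1\}$ are independent, with $P[\xi_j=1]=\frac12M^{\nu-1}$ for a given $\nu\in(0,1]$.

With sufficiently wide spacing, $[p]_\beta\le L$. Moreover, $p$ and its derivatives of order less than $\beta$ tend to zero uniformly. Hence $f_0+p\in\mathcal F$ for large $n$. Indeed, for two points of $Q$ only $p$ contributes to the Hölder quotient, and for any other pair its contribution is $o(1)$.

**Lemma 2.1.** Suppose that $0\le t<1$ and

$$0<\nu-(\mu-t)^2<1-t^2.\tag{4.1}$$

Let $f=f_0+p$ on $Q$, and let $f$ be any fixed extension to a density outside $Q$. There is $c>0$ such that, with probability tending to one under the joint law of $\xi$ and the sample,

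$$\|f_n^*-f\|_\infty\ge(1-4\delta)\Delta^a\mu^{1-a}r_n\quad\text{or}\quad\|f_n^*-f\|_2^2\ge cM^{1-t^2}\frac{\log n}n.\tag{4.2}$$

This holds uniformly over the estimator and the extension.

Theorem 2 uses one of two choices of the parameters.

(a) If $\kappa=2^a$, take $\Delta=2$, $\nu=1$, $t=0$, and $\mu$ slightly below one.

(b) If $\kappa>2^a$, then $\alpha<1$. Take $\Delta=1$ and $\nu=\alpha$, with $t$ slightly below $\sqrt{1-\alpha}$ and $\mu$ slightly below $t+\sqrt\alpha$.

In both cases (4.1) holds, and the first bound in (4.2) can be made larger than $(1-\epsilon)\kappa r_n$.

Choose disjoint subintervals $Q_1,Q_2,\dots$ of the plateau. On $Q_i$ place an independent perturbation $p_i$ built for sample size $n_i$, and let $f=f_0+\sum_ip_i$. If the $n_i$ increase fast enough, then $f\in\mathcal F$ by the argument above, and $\sum_{l>i}\|p_l\|_2^2\le1/n_i$.

In case (a), $f$ has bounded support and $\beta\le k$, so $\mathrm{MISE}_n^*\le Cn^{-(1-a)}$. The second bound in (4.2) has the larger order $(\log n/n)^{1-a}$.

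In case (b), $p_i$ has at most $M^\alpha$ bumps with probability tending to one. The function $f_0+\sum_{l<i}p_l$ is smooth, with bounds that do not involve $n_i$. Using the bandwidth $n^{-1/(2k+1)}$ at $n=n_i$ gives

$$\mathrm{MISE}_n^*\le C_in^{-2k/(2k+1)}+CM^\alpha\frac{\log n}n\le \frac{M^{\alpha+o(1)}}n,$$

because $\alpha\ge(2\beta+1)/(2k+1)$. Since $1-t^2>\alpha$, the second bound in (4.2) again has larger order.

The $n_i$ can therefore be chosen inductively so that the event

$$\mathcal E_i=\big\{\|f^*_{n_i}-f\|_\infty\le(1-\epsilon)\kappa r_{n_i},\ \ \|f^*_{n_i}-f\|_2^2\le i\,\mathrm{MISE}^*_{n_i}\big\}$$

has joint probability at most $2^{-i}$. Then $\sum_iP_f[\mathcal E_i]$ has finite prior mean, so $P_f[\mathcal E_i]\to0$ for some fixed $f\in\mathcal F$. By hypothesis, the second inequality in $\mathcal E_i$ holds at this $f$ with probability tending to one. Hence the first fails with probability tending to one, which is the assertion of Theorem 2.

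### Proof of Lemma 2.1

A sample of Poisson size with mean $n+n^{2/3}$ contains a sample of size $n$ with probability tending to one. So it suffices to treat the Poisson experiment. In it, the observations in the supports of the $\varphi_j$, called cells, are independent. The $\xi_j$ are also independent given the data.

Let $\ell_j$ be the log likelihood ratio of $\xi_j=1$ against $\xi_j=1-\Delta$. Under the latter, the Poisson formula and a Taylor expansion give

$$\log Ee^{z\ell_j}=\{z(z-1)+o(1)\}\frac{n\|\Delta\varphi_j\|_2^2}{2B'}=\{z(z-1)\mu^2+o(1)\}\log M .$$

By the Gärtner–Ellis theorem, $\ell_j/\log M$ satisfies a large deviation principle with speed $\log M$ and rate $(y+\mu^2)^2/(4\mu^2)$. At $y=2\mu t-\mu^2$ this rate equals $t^2$.

Call cell $j$ *marked* if $|\ell_j/\log M-y|<\eta$, where $\eta>0$ is smaller than both gaps in (4.1). With probability tending to one, at least $M^{1-t^2}/4$ cells are marked. For $t>0$ this follows from the large deviation lower bound. For $t=0$ it follows from $\ell_j/\log M\to-\mu^2$ in probability.

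Put $d=\nu-(\mu-t)^2$, so that $\nu-1+y=d-(1-t^2)$. In a marked cell, the posterior probability $q_j$ of $\xi_j=1$ satisfies

$$\tfrac14M^{d-\eta-(1-t^2)}\le q_j\le\tfrac12 .$$

Let $H=\Delta\varphi_j(x_j)$, so that $H\ge(1-\delta)^2\Delta^a\mu^{1-a}r_n$. On an interval $I_j$ of length $ch$ about $x_j$, one has $\Delta\varphi_j\ge(1-\delta)H$. Call the cell *low* if

$$|f_n^*-B'-(1-\Delta)\varphi_j|\le\delta H$$

on a subset of $I_j$ of positive measure. Now condition on the data and on any randomization.

If at least half of the marked cells are low, the posterior probability that none of these has $\xi_j=1$ is at most $\exp(-M^{d-\eta}/32)$, which tends to zero. A low cell with $\xi_j=1$ has an error of at least $(1-2\delta)H$. This gives the first alternative.

Otherwise at least $M^{1-t^2}/8$ marked cells are not low. Since $q_j\le\frac12$, at least a third of them have $\xi_j=1-\Delta$, with posterior probability tending to one. Each contributes at least $\delta^2H^2|I_j|\ge c\log n/n$ to the integrated square error. This gives the second alternative.

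## 5. PROOF OF THEOREM 4

(i) Make the reductions of Section 3, but define $G_\theta$, $b_\theta$, $\sigma_\theta$ and $C_\theta$ with $s=1$. Call $\theta$ accepted if $C_\theta(x)$ is nonempty for every $x$. Let $g_\theta(x)$ be the point of $C_\theta(x)$ nearest to $g(x)$, and select $\hat\theta$ by (3.7) with $T=0$.

By Lemmas 1.2 and 1.3(ii), with high probability $f(x)\in C_{\theta_0}(x)$ for all $x$. Then $|g_{\theta_0}-f|\le|g-f|$ everywhere. As in Section 3, $\theta_0$ passes, so $\tilde f(x)\in C_{\hat\theta}(x)\subset C_{\theta_0}(x)$. By (3.2), this interval has length at most $(2+O(\delta))r$. The integrated bound is (3.8).

(ii) In Lemma 2.1 take $f=f_0+p$, $\Delta=2$ and $\nu=1$, with $\mu$ slightly below 2 and $\mu-1<t<\mu/2$. Then (4.1) holds. For small $\delta$, the first bound in (4.2) exceeds $(2-\epsilon)r_n$.

Let $g=f_0+\sum_j\hat\xi_j\varphi_j$, where $\hat\xi_j$ is the maximum likelihood estimate of the sign $\xi_j$ from $n'$ observations. Its error probability is at most the Hellinger affinity,

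$$\Big(1-\frac{(1+o(1))\|2\varphi_j\|_2^2}{8B'}\Big)^{n'}=M^{-\mu^2/4+o(1)} .$$

Hence $E\|g-f\|_2^2+1/n\le M^{1-\mu^2/4+o(1)}/n$. Since $t<\mu/2$, this is smaller than the second bound in (4.2) by a power of $n$. For a sufficiently small exponent $c$, the hypothesis on $f_n^*$ therefore excludes the second alternative, with probability tending to one. So the first holds with probability tending to one under the prior, which proves (ii).

## REFERENCES

Abramovich, F., Benjamini, Y., Donoho, D.L. and Johnstone, I.M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. Ann. Statist. 34, 584-653.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. J. Roy. Statist. Soc. B 57, 289-300.

Bertin, K. (2005). Sharp adaptive estimation in sup-norm for d-dimensional Hölder classes. Math. Methods Statist. 14, 267-298.

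Cai, T.T., Low, M.G. and Zhao, L.H. (2007). Trade-offs between global and local risks in nonparametric function estimation. Bernoulli 13, 1-19.

Donoho, D.L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. Probab. Theory Related Fields 99, 145-170.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, Part I. J. Amer. Statist. Assoc. 66, 807-815.

Gaïffas, S. (2005). Sharp estimation in sup norm with random design. arXiv:math/0509634.

Gao, Z. and Stoev, S. (2021). Concentration of Maxima and Fundamental Limits in High-Dimensional Testing and Inference. Springer.

Giné, E. and Nickl, R. (2009). An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. Probab. Theory Related Fields 143, 569-596.

Korostelev, A.P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. Theory Probab. Appl. 38, 737-743.

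Korostelev, A.P. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. Bernoulli 5, 1099-1118.

Leonov, S.L. (1997). On the solution of an optimal recovery problem and its applications in nonparametric regression. Math. Methods Statist. 6, 476-490.

Leonov, S.L. (1999). Remarks on extremal problems in nonparametric curve estimation. Statist. Probab. Lett. 43, 169-178.

Lepski, O.V. (1991). Asymptotically minimax adaptive estimation I. Theory Probab. Appl. 36, 682-697.

Lepski, O.V. (1992). On problems of adaptive estimation in white Gaussian noise. Adv. Soviet Math. 12, 87-106.

Lepski, O.V. (2013). Multivariate density estimation under sup-norm loss: oracle approach, adaptation and independence structure. Ann. Statist. 41, 1005-1034.

Low, M.G. (1997). On nonparametric confidence intervals. Ann. Statist. 25, 2547-2554.

Marron, J.S. (1983). Uniform consistency of a cross-validated density estimator. Technical report, University of North Carolina.

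Marron, J.S. (1985). An asymptotically efficient solution to the bandwidth problem of kernel density estimation. Ann. Statist. 13, 1011-1023.

Stone, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. Ann. Statist. 12, 1285-1297.

Tsybakov, A.B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. Ann. Statist. 26, 2420-2469.

van Eeden, C. (1985). Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous. Ann. Inst. Statist. Math. 37, 461-472.
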